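# Adaptive Super-Bit Hashing and the Least Variance of Small-Angle Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Super-Bit locality-sensitive hashing (SBLSH) estimates the angle θ between two vectors in ℝ^d from K hyperplane bits. It is unbiased, and its relative variance at small angles is of order 1/(Kθ). We determine how far this can be improved, measuring the worst relative mean squared error over a window of angles near θ₀, as θ₀ → 0. For fixed hyperplanes through the origin, no arrangement and no decoder gains more than a constant factor when 1 ≪ Kθ₀ ≪ d. If each hyperplane may depend on the preceding bits, the least error is

$$\frac1{2n}-\frac1{2d}+o\Big(\frac1n\Big),\qquad n=\frac{K}{\log_2(1/\theta_0)},$$

provided that n → ∞ and n ≤ d. An exactly unbiased scheme with orthogonalized projections attains this value. The matching lower bound holds for every code whose cells are convex cones, even if the decoder is biased and knows one of the two vectors exactly.

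## 1 Introduction

Binary hashing replaces vectors by short codes from which their similarity can be estimated. Near-duplicate detection and nearest neighbor ranking concern close pairs, where the error must be small compared with the distance itself. We ask how many bits this requires.

### 1.1 Hashing for Angular Similarity at Small Angles

Let θ_{a,b} be the angle between unit vectors a, b ∈ ℝ^d. A uniformly random hyperplane through the origin separates them with probability θ_{a,b}/π [1]. Sign-random-projection LSH (SRP-LSH) [2] uses K independent hyperplanes, and its scaled Hamming distance is an unbiased estimate of θ = θ_{a,b} with variance θ(π − θ)/K. Ji, Li, Yan, Zhang and Tian [3] proved that orthogonalizing the normals in batches preserves unbiasedness and lowers the variance for θ ∈ (0, π/2]. Their method is SBLSH.

One might do better with other hyperplanes, other decoders or other quantizers. To include these options, let a **scheme** be a random encoder h: S^{d−1} → {0,1}^K together with an estimate T. The estimate may depend on h(a), on b, and on all the randomness of the scheme, which is independent of the inputs. We consider three increasing classes of encoders.

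- A **fixed hyperplane code** records the signs of ⟨w₁,a⟩, …, ⟨w_K,a⟩. The normals may have any joint distribution.
- In an **adaptive hyperplane code**, each normal may also depend on the preceding bits of h(a).
- In a **convex code**, each cone {y ≠ 0 : h(y/|y|) = c} is convex up to a null set. Rounding to the nearest word of any spherical codebook is an example.

Fix η ∈ (0,1], as small as desired, and define the **risk**

$$R=\sup\Big\{\mathbb E\,(T/\theta_{a,b}-1)^2:\ \theta_0\le\theta_{a,b}\le(1+\eta)\theta_0\Big\}.$$

Put n = K/log₂(1/θ₀). As θ₀ → 0, we prove the following.

| Encoder | Least risk | Range | Attained by |
|---|---|---|---|
| Fixed hyperplanes | Θ(1/(Kθ₀)) | Kθ₀ → ∞, Kθ₀ = o(d) | SBLSH, up to a constant |
| Adaptive hyperplanes, or any convex code | 1/(2n) − 1/(2d) + o(1/n) | n → ∞, n ≤ d | Algorithm 1 |

Thus adaptivity replaces 1/θ₀ by its logarithm, and no convex quantizer does asymptotically better. In the construction, the term −1/(2d) comes from the orthogonalization idea of [3].

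Below, |·| is the Euclidean norm and ‖·‖_p is the L^p norm of a random variable. The constant C and the constants in O(·) are absolute unless subscripted.

## 2 Adaptive Super-Bit Hashing

We project onto L mutually orthogonal subspaces of dimension N. Within each subspace, about N log₂ m adaptive bits determine the signs for m hyperplanes. A few more bits estimate the length of the projection, which serves as a control variate. A *query* means the sign of a linear form.

**Lemma 1.** *Fix N ≥ 3 and let m be large enough. There is a random family of unit vectors u₁, …, u_m ∈ ℝ^N with two properties.*

1. *For every realization and every v ≠ 0, all the signs of ⟨u_i,v⟩ can be found with N log₂ m + O_N(1) adaptive queries to v.*
2. *If v and v′ have angle α, and A is π/m times the number of u_i separating them, then E(A − α)² ≤ 2πα/m.*

*Proof.* Query the N coordinate signs. Comparisons between multiples of the |v_i| are now queries, and N − 1 of them find a largest coordinate j. For each i ≠ j, bisect the range [0,1] of |v_i|/|v_j| a total of B = ⌈(1 + 1/N)log₂ m⌉ times.

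This grid search uses at most 2N + (N − 1)B queries and has O_N(m^{N−1/N}) outcomes. Each outcome places v/|v_j| within √N·2^{−B} of a known vector c with |c| ≥ 1. It therefore determines the sign of ⟨u_i,v⟩ unless |⟨u_i,c⟩| ≤ √N·2^{−B}. In that case call u_i undecided.

First take the u_i independent and uniform. For a given outcome, each is undecided with probability O_N(m^{−1−1/N}). Hence at least N² are undecided with probability O_N(m^{−N}). By a union bound, with probability at least 1/2 every outcome leaves fewer than N² undecided vectors.

Condition the family on this event, and finish the search by querying the undecided vectors. This proves the first property. Before conditioning, E(A − α)² = α(π − α)/m, and conditioning at most doubles it. □

**Lemma 2.** *For each N there are an integer p and a statistic W, determined by O_N(1) adaptive queries to (v,v′) ∈ ℝ^N × ℝ^p, such that for standard Gaussian (v,v′)*

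$$\big\|W-|v|^2/(2N)\big\|_2\le 1/N.$$

*Proof.* As p → ∞, p|v|²/|v′|² tends to |v|² in L². So for large p and M, the function min{M, p|v|²/(2N|v′|²)} is within 1/(2N) of |v|²/(2N) in L². It is a continuous function of the direction of (v,v′). A fine enough grid search in ℝ^{N+p} therefore determines it to within 1/(2N). □

Set m = ⌈N²/θ₀⌉. After padding, the two searches together use exactly ℓ bits, where

$$N\log_2(1/\theta_0)\le\ell\le N\log_2(1/\theta_0)+O_N(1).$$

Set L = ⌊K/ℓ⌋ − 1. If n ≤ d, then NL ≤ d.

---

**Algorithm 1** Adaptive Super-Bit hashing

**Input:** d, K, N and θ₀, with n ≤ d, L ≥ 1 and θ₀ small enough for Lemma 1.

**Setup.** Draw a Haar matrix Q ∈ SO(d). Let Q₁, …, Q_L be disjoint batches of N rows of √d·Q. Let Q₀ be an independent copy of Q₁. Independently for j = 0, …, L, draw a family from Lemma 1 and a p × d standard Gaussian matrix G_j.

**Encoding a.** For each j, run the search of Lemma 1 on Q_j a and the search of Lemma 2 on (Q_j a, G_j a). Store the answers.

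**Decoding.** From the codes of a and b, recover the scaled Hamming distance A_j of Lemma 1 for each batch. From the code of a, recover the statistics W_j. The number w = E W_j does not depend on a, by rotation invariance.

**Output:**

$$T=\bar A+A_0\bar W,\qquad \bar A=\frac1L\sum_{j=1}^LA_j,\qquad \bar W=\frac1L\sum_{j=1}^L(W_j-w).$$

---

Every query is linear in a, so this is an adaptive hyperplane code of length at most K. The decoder sees both vectors only through their codes.

### 2.1 Unbiased Estimate

**Theorem 1.** *Algorithm 1 satisfies E T = θ_{a,b} for all unit vectors a and b.*

*Proof.* Given u_i, the direction of Q_jᵀu_i is uniform. Hence E A_j = θ_{a,b}. The variable A₀ is independent of $\bar W$, which has mean zero. □

### 2.2 Variance

**Lemma 3.** *Let x and z be independent standard Gaussian vectors in ℝ^k, with k larger than an absolute constant. Let 0 < θ ≤ π, and let α be the angle between x and x cos θ + z sin θ. Then*

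$$\Big\|\frac\alpha\theta-1-\frac{|z|^2-|x|^2}{2k}\Big\|_8\le C\Big(\frac1k+\frac\theta{\sqrt k}\Big).$$

*In particular, ‖α/θ − 1‖₈ ≤ C/√k.*

*Proof.* Write z = g·x/|x| + z′ with z′ ⊥ x. Put s = |z′|/|x| − 1 and t = g/|x|. Then α is the argument of

$$\cos\theta+t\sin\theta+i(1+s)\sin\theta=e^{i\theta}(1+\zeta),\qquad \zeta=e^{-i\theta}(t+is)\sin\theta .$$

For all ζ ≠ −1 we have |Arg(1 + ζ) − Im ζ| ≤ C|ζ|². Since Im ζ = (s cos θ − t sin θ) sin θ,

$$|\alpha/\theta-1-s|\le C\theta\,(|s|+|t|+s^2+t^2).$$

By the chi-square moment formulas, |x|/√k, |z′|/√k and their reciprocals are 1 + O(k^{−1/2}) in L⁶⁴. Also g is standard Gaussian. Hence s and t are O(k^{−1/2}) in L¹⁶. By Hölder's inequality,

$$s=\frac{|z|^2-|x|^2-g^2}{|x|(|x|+|z'|)}=\frac{|z|^2-|x|^2}{2k}+O(1/k)\quad\text{in }L^8.\qquad\square$$

The next two lemmas handle the dependence caused by orthogonalization. They are versions of known facts from [4] and [5, 6], respectively.

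**Lemma 4.** *Fix N, and let a, a′ be orthonormal. For large d, the density of the N × 2 matrix M = (Q_j a, Q_j a′) is at most twice the standard Gaussian density.*

*Proof.* The density is proportional to ∏_{i=1,2}(1 − λ_i/d)₊^{(d−N−3)/2}, where λ₁, λ₂ are the eigenvalues of MᵀM [4]. The function (1 − λ/d)₊^{(d−N−3)/2}e^{λ/2} tends to 1 pointwise. Its maximum, attained at λ = N + 3, also tends to 1. By dominated convergence, the normalizing constant tends to the Gaussian one. □

**Lemma 5.** *For j = 1, …, L, let ξ_j be a square-integrable function of Q_j and an auxiliary variable. Suppose the auxiliary variables are independent of each other and of Q. Then Var Σξ_j ≤ 2 Σ Var ξ_j.*

*Proof.* Given Q the ξ_j are independent. By the law of total variance, it suffices to treat centered functions of Q.

Let D_{st} differentiate along the rotation of rows s and t. The Laplacian −Σ_{s<t}D_{st}² on SO(d) commutes with these rotations, and its kernel consists of the constants. Let φ_j be the component of ξ_j in an eigenspace with eigenvalue λ > 0. Then D_{st}φ_j = 0 unless batch j contains row s or row t, which happens for at most two j. Thus

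$$\lambda\Big\|\sum_j\varphi_j\Big\|_2^2=\sum_{s<t}\Big\|\sum_jD_{st}\varphi_j\Big\|_2^2\le2\sum_j\sum_{s<t}\|D_{st}\varphi_j\|_2^2=2\lambda\sum_j\|\varphi_j\|_2^2.$$

Divide by λ and sum over the eigenspaces. □

**Theorem 2.** *Let θ₀ → 0 and n → ∞, with n ≤ d. If N tends to infinity slowly enough, then uniformly over pairs with θ = θ_{a,b} ∈ [θ₀, π], Algorithm 1 satisfies*

$$\frac{\operatorname{Var}T}{\theta^2}\le\frac1{2n}-\frac1{2d}+\frac{o(1)+C\theta}{n}.$$

*Proof.* First fix a large N. Write b = a cos θ + a′ sin θ with a′ a unit vector orthogonal to a. Put x_j = Q_j a and z_j = Q_j a′, and let α_j be the angle between Q_j a and Q_j b. Then

$$A_j/\theta+W_j=1+|z_j|^2/(2N)+\xi_j,$$

where

$$\xi_j=\frac{A_j-\alpha_j}\theta+\Big(\frac{\alpha_j}\theta-1-\frac{|z_j|^2-|x_j|^2}{2N}\Big)+\Big(W_j-\frac{|x_j|^2}{2N}\Big).$$

By Lemma 4, we may bound second moments within one batch as if x_j and z_j were independent Gaussians, losing a factor of two. By Lemmas 1 and 3, the first term of ξ_j has second moment at most C/(mθ) ≤ C/N². Lemmas 3 and 2 bound the other two terms. The same estimates apply to W_j and A₀, giving

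$$\|\xi_j\|_2\le C\Big(\frac1N+\frac\theta{\sqrt N}\Big),\qquad \operatorname{Var}W_j\le\frac CN,\qquad \|A_0/\theta-1\|_2\le\frac C{\sqrt N}.$$

Put n′ = NL and decompose

$$\frac T\theta=(1-w)+\frac1{2n'}\sum_{j=1}^L|z_j|^2+\frac1L\sum_{j=1}^L\xi_j+\Big(\frac{A_0}\theta-1\Big)\bar W.$$

The variable Σ|z_j|²/d has the Beta(n′/2, (d − n′)/2) distribution. So the second term has variance

$$\frac{d-n'}{2n'(d+2)}\le\frac1{2n'}-\frac1{2d}.$$

By Lemma 5, the third term has standard deviation at most C(N^{−1/2} + θ)/√n′. By Lemma 5 and the independence of A₀, the fourth has standard deviation at most C/√(Nn′). Adding standard deviations and squaring gives

$$\frac{\operatorname{Var}T}{\theta^2}\le\frac1{2n'}-\frac1{2d}+\frac{C(N^{-1/2}+\theta)}{n'}.$$

For each fixed N we have n′ = (1 − o(1))n. A diagonal choice of N finishes the proof. □

## 3 Lower Bounds

Let x and z be independent standard Gaussian vectors in ℝ^d, and let y = x cos θ + z sin θ with 0 < θ < π/2. We give the scheme the inputs a = y/|y| and b = x/|x|, and write h(y) for h(a).

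The argument tracks a quantity r(θ), which can be read as the number of directions that the code resolves at scale θ. This quantity bounds the information about θ. For convex cells it is nondecreasing in θ, so the code must pay for those directions at every coarser scale as well.

### 3.1 Fisher Information of Convex Codes

Fix a deterministic convex code and discard its null cells. For each cell Ω put

$$f_\Omega(x)=\Pr(y\in\Omega\mid x),\qquad V_\Omega=-\ln f_\Omega .$$

In an expectation, V refers to the cell containing y. For example, E V = Σ_Ω ∫ V_Ω f_Ω dγ, where γ is the standard Gaussian measure. Define

$$F(\theta)=\mathbb E(\partial_\theta V)^2,\qquad H(\theta)=\mathbb EV,\qquad r(\theta)=\tan^2\theta\;\mathbb E|\nabla V|^2 .$$

Thus F is the Fisher information of (x, h(y)) about θ. The quantity H is the conditional entropy of h(y) given x, in nats.

**Lemma 6.** *For every cell, 0 ⪯ ∇²V ⪯ cot²θ · I. Moreover,*

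$$\mathbb E\|\nabla^2V\|_F^2\le\cot^2\theta\;\mathbb E|\nabla V|^2.$$

*Proof.* Marginals of log-concave functions are log-concave [7], so V is convex. Differentiating the Gaussian integral gives

$$\nabla^2V=\cot^2\theta\,\big(I-\operatorname{Cov}(z\mid x,\ y\in\Omega)\big),$$

which proves the upper bound. Consequently ‖∇²V‖_F² ≤ cot²θ · ΔV. Finally, Σ_Ω f_Ω = 1 and Δf = (|∇V|² − ΔV)f, so E ΔV = E|∇V|². □

**Lemma 7.** *For a convex code and 0 < θ < π/2,*

$$F\le(1+2\cot^2\theta)\,r,\qquad r'\ge0,\qquad H'=r\cot\theta .$$

*Proof.* We first justify the calculus. The spatial derivatives of V are polynomials in the conditional moments of z. Since E[e^{|z|²/4} | x, y ∈ Ω] ≤ 2^{d/2}e^{V}, these moments are bounded by powers of 1 + V, up to constants. By Lemma 6, V grows at most quadratically. So all derivatives have polynomial growth, locally uniformly in θ. This permits the differentiations and integrations by parts below.

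Let 𝓛 = Δ − x·∇, and let 𝓛_V = 𝓛 − ∇V·∇. With dμ = f dγ we have

$$\int\varphi\,\mathcal L_V\psi\,d\mu=-\int\nabla\varphi\cdot\nabla\psi\,d\mu.$$

The Ornstein–Uhlenbeck equation ∂_θ f = tan θ · 𝓛f gives ∂_θV = tan θ · 𝓛_V V. Put

$$J=\mathbb E|\nabla V|^2,\qquad X=\mathbb E\|\nabla^2V\|_F^2,\qquad Y=\mathbb E\langle\nabla V,\nabla^2V\,\nabla V\rangle .$$

By Lemma 6, both X and Y are at most J cot²θ.

Since ∇𝓛_V V = 𝓛_V∇V − (I + ∇²V)∇V, two integrations by parts give

$$\mathbb E(\mathcal L_VV)^2=-\mathbb E\langle\nabla V,\nabla\mathcal L_VV\rangle=X+J+Y.\tag{1}$$

Hence F = tan²θ · (X + J + Y) ≤ (1 + 2cot²θ)r.

Next, differentiate J = Σ∫|∇V|²e^{−V}dγ. Using (1) and E[|∇V|²𝓛_V V] = −2Y, we get

$$J'=\tan\theta\;\mathbb E\big[2\langle\nabla V,\nabla\mathcal L_VV\rangle-|\nabla V|^2\mathcal L_VV\big]=-2(X+J)\tan\theta .$$

Therefore

$$r'=2J\tan\theta\sec^2\theta-2(X+J)\tan^3\theta=2\tan\theta\,(J-X\tan^2\theta)\ge0.$$

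Finally, H′ = −tan θ · Σ∫(𝓛f) ln f dγ = J tan θ = r cot θ. □

**Theorem 3.** *In every dimension and for 0 < θ < π/2, a convex code of length K satisfies*

$$F(\theta)\le\frac{(1+2\cot^2\theta)\,K}{\log_2(1/\sin\theta)}.$$

*If it is a fixed hyperplane code and sin θ < 1/e, then also*

$$F(\theta)\le(1+2\cot^2\theta)\,eK\sin\theta.$$

*Proof.* For θ < β < π/2, Lemma 7 gives

$$r(\theta)\ln\frac{\sin\beta}{\sin\theta}\le\int_\theta^\beta r(s)\cot s\,ds\le H(\beta).\tag{2}$$

For the first claim, use H(β) ≤ K ln 2 and let β → π/2.

For the second, consider one fixed hyperplane with unit normal w, at parameter β. Given x, its bit is 1 with probability Φ(t), where t = ⟨w,x⟩ cot β and Φ is the normal distribution function. The entropy of this bit is at most ln 2 · √(4Φ(t)(1 − Φ(t))). Comparing the Gaussian measures of a square and its inscribed disk gives 4Φ(t)(1 − Φ(t)) ≤ e^{−t²/2}. So the conditional entropy of the bit is at most

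$$\ln2\cdot\mathbb Ee^{-t^2/4}=\frac{\ln2}{\sqrt{1+\tfrac12\cot^2\beta}}\le\sqrt2\,\ln2\cdot\sin\beta\le\sin\beta .$$

By subadditivity, H(β) ≤ K sin β. Taking sin β = e sin θ in (2) gives r(θ) ≤ eK sin θ. In both cases, the first inequality of Lemma 7 completes the proof. □

### 3.2 Angular Similarity Estimation

The scheme estimates the actual angle between x and y, which fluctuates around the parameter θ. The next lemma accounts for this fluctuation, and it produces the term −1/(2d).

**Lemma 8.** *Let θ₀ → 0 and ν → ∞. Suppose that every realization of the encoder satisfies θ²F(θ) ≤ 2ν on the window [θ₀, (1 + η)θ₀]. Then*

$$R\ge\frac1{2\nu}-\frac1{2d}-o\Big(\frac1\nu\Big).$$

*Proof.* We may assume d ≥ ν and R ≤ 1/ν, since otherwise there is nothing to prove. Clip T to the window, which cannot increase R.

Draw θ from a squared-cosine density q supported on the middle third of the window. By scaling, E(θq′/q)² is a finite constant C_η. Define

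$$Z=\frac{T|x|}{\theta\sqrt d}-1,\qquad S=\theta\Big(\frac{q'}q+(|z|^2-d)\cot\theta-\langle x,z\rangle\Big).$$

Here S/θ is the θ-derivative of the log density of (θ, x, y).

Condition on the randomness of the scheme. Then U = T|x|/√d is a function of (x, h(y)), and hence also of (x, y). Let p_θ be the density of either observation. As in the van Trees inequality [8], integration by parts gives

$$\int(U-\theta)\,\partial_\theta(qp_\theta)\,d\theta=\int qp_\theta\,d\theta .$$

Integrate over the observation and average over the randomness. For the observation (x, y), this gives E[ZS] = 1. For (x, h(y)), Cauchy–Schwarz gives E Z² ≥ 1/(2ν + C_η), because the score has mean zero given θ. Also E S² ≥ 2d · E(θ cot θ)² = 2d(1 − o(1)). Expanding the square, we obtain

$$\Big\|Z-\frac S{2d}\Big\|_2^2\ge\frac1{2\nu+C_\eta}-\frac1d+\frac{1-o(1)}{2d}=\frac1{2\nu}-\frac1{2d}-o\Big(\frac1\nu\Big).\tag{3}$$

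We now bound the left side in terms of R. Let α be the angle between x and y, and put D = (|z|² − d)/(2d). In L⁸ we have |x|/√d = 1 + (|x|² − d)/(2d) + O(1/d). Together with Lemma 3 and the definition of S, this gives

$$\frac{\alpha|x|}{\theta\sqrt d}=1+D+o(d^{-1/2}),\qquad \frac S{2d}=D+o(d^{-1/2})\qquad\text{in }L^2.$$

Therefore

$$\Big\|Z-\frac S{2d}\Big\|_2\le\Big\|\frac{(T-\alpha)|x|}{\theta\sqrt d}\Big\|_2+o(d^{-1/2}).$$

When α lies in the window, E[(T − α)² | θ, x, y] ≤ Rα². This event contributes at most (1 + o(1))√R to the norm on the right.

When α lies outside the window, |α − θ| ≥ ηθ₀/3. Then |T − α|/θ ≤ O_η(1)·(α/θ − 1)². By Lemma 3 and Hölder's inequality, this event contributes O_η(1/d).

Since d ≥ ν and R ≤ 1/ν, the left side of (3) is at most R + o(1/ν). □

**Theorem 4.** *Let θ₀ → 0. The following bounds hold for every decoder, including biased decoders that know b exactly.*

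1. *If the code is convex and n → ∞, then*
$$R\ge\frac1{2n}-\frac1{2d}-o\Big(\frac1n\Big).$$
2. *If it is a fixed hyperplane code, Kθ₀ → ∞ and Kθ₀ = o(d), then*
$$R\ge\frac{1-o(1)}{2e(1+\eta)K\theta_0}.$$

*Proof.* On the window, θ²(1 + 2cot²θ) = 2 + o(1). By Theorem 3, Lemma 8 applies with ν = (1 + o(1))n in the first case, and with ν = (1 + o(1))e(1 + η)Kθ₀ in the second. □

**Corollary 1.** *Let θ₀ → 0 and n → ∞, with n ≤ d. The least risk of a convex code is 1/(2n) − 1/(2d) + o(1/n). The same formula holds if we require adaptive hyperplane bits, hashing of both vectors, and exact unbiasedness at every angle.*

*Proof.* Combine Theorems 1, 2 and 4. □

**Corollary 2.** *Let θ₀ → 0, Kθ₀ → ∞ and Kθ₀ = o(d). The risk of SBLSH is within an absolute constant factor of the least risk of any fixed hyperplane code with any decoder.*

*Proof.* By [3, Corollaries 1 and 3], SBLSH is unbiased and has variance at most θ(π − θ)/K for θ ≤ π/2. Its risk is therefore at most π/(Kθ₀). Apply Theorem 4. □

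## 4 Relations to Other Hashing Methods

Li, Mitzenmacher and Shrivastava [9] and Li, Mitzenmacher and Slawski [10] study several bits per random projection. The observation that finer quantization pays at high similarity comes from that work. Li [11] studies sign codes with an unquantized query. These papers analyze particular quantizers of independent projections, whereas Theorem 4 covers all convex codes. Our use of the projected length is related to the use of marginal norms by Li, Hastie and Church [12].

The closest lower bound for arbitrary decoders is due to Hadar, Liu, Polyanskiy and Shayevitz [13]. For unrestricted K-bit messages, they show that estimating a Gaussian correlation near ρ incurs squared error at least (1 − o(1))(1 − |ρ|)²/(2K ln 2). This corresponds to relative risk of order 1/K for the angle. For K ≤ d, in the ranges stated above, our bounds are larger by factors of order log(1/θ₀) for convex codes and 1/θ₀ for fixed hyperplanes. We know of no earlier proof of either factor.

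Adaptivity is known to give exponential gains in one-bit reconstruction [14]. There the number of bits exceeds the effective dimension of the signal, while our results allow K ≪ d.

Identity (1) and the formula for J′ are standard in the Bakry–Émery calculus [15]. The monotonicity of r rests on the covariance bound for log-concave measures that is familiar from stochastic localization [16]. The new step is to combine these tools to bound the information about an angle by the entropy of a code.

## 5 Discussion

Convexity cannot be dropped. In the spirit of Kushilevitz, Ostrovsky and Rabani [17], let each stored bit be the parity of m = ⌊1/θ₀⌋ independent SRP-LSH bits. Two such bits disagree with probability (1 − (1 − 2θ/π)^m)/2, whose derivative has order 1/θ₀ on the window. Inverting the clipped frequency of disagreement gives R = O(1/K). The factor log(1/θ₀) is therefore a cost of convex cells.

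The convexity assumption concerns the cones over the cells. Codes that compare projections of a normalized vector with nonzero thresholds need not satisfy it.

Algorithm 1 gives up the decoding speed of SBLSH, since its Hamming distances are taken between expanded codes with m signs per batch. Its guarantee is asymptotic. We have neither optimized the O_N(1) overhead nor run experiments.

## 6 Conclusion and Future Work

At small angles, in the ranges of Corollaries 1 and 2, SBLSH is optimal up to a constant among fixed hyperplane codes, and adaptive hyperplanes improve on it by an unbounded factor. Combined with orthogonalization, they attain the least risk of all convex codes up to o(1/n), while remaining exactly unbiased. The sharp constant for fixed hyperplanes remains open, as does the least risk of convex codes at an angle that does not tend to zero.
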